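\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[a4paper, total={6in, 8.6in}]{geometry}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{algpseudocode}
\usepackage{algorithm}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{{\mathbb R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Light}{\texttt{CMA Light}}
\newcommand{\Sweep}{\texttt{CMA Sweep}}

\title{CMA Sweep: an optimal running-loss control of minibatch epochs for continuously differentiable finite sums}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Training a neural network amounts to minimizing a finite sum of non-convex losses. The algorithm \Light{} of Coppola, Liuzzi and Palagi controls a minibatch method through the sum of the batch losses of each epoch. Its convergence theorem asserts that one limit point is stationary, provided the components are non-negative and coercive and have Lipschitz gradients. We develop \Sweep, a stepsize rule driven by the same running loss, which never evaluates the objective. If the components are merely $C^1$ and their sum is coercive, \emph{every} limit point is stationary, whatever the order of the samples. The rule also adapts to the unknown modulus of continuity $\omega$ of the gradients: it reaches an $\eps$-stationary point in $O(\eps^{-2}/\omega^{-1}(\eps/5))$ epochs. Two lower bounds complete the result. For every H\"older exponent $\nu$, the resulting rate $\eps^{-2-1/\nu}$ cannot be improved by any bounded stepsizes, even if they and the orders are chosen with full knowledge of the objective. Moreover, no deterministic bounded stepsize rule that sees only gradients makes every limit point stationary for all $C^1$ problems, so the loss values are necessary.
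\end{abstract}

\section{Introduction}
\label{sec:intro}
We study the problem
\begin{equation}\label{eq:problem}
\min_{w\in\R^n} f(w)=\sum_{i=1}^P f_i(w),
\end{equation}
where the $f_i$ are continuously differentiable and possibly non-convex. In supervised learning, $f_i$ is the loss on one batch of data. When $P$ is large, \eqref{eq:problem} is usually solved by \emph{epochs}, which visit every component once and take a gradient step after each visit. The order is fixed in the Incremental Gradient method (IG) and is drawn afresh at every epoch in Random Reshuffling (RR).

Most of the theory of these methods rests on Lipschitz continuity of the $\nabla f_i$. Under this hypothesis and suitable growth or boundedness conditions, diminishing stepsizes make every limit point stationary \cite{BT,LMQ}; see \cite{MP} for a recent proximal and inexact version. Tuned stepsizes give $\|\nabla f\|\le\eps$ after $O(\eps^{-3})$ epochs \cite{MKR,NTP}, and this analysis extends to local Lipschitz constants with controlled growth \cite{He}. Rougher components are treated in \cite{Pauwels,JLL} through differential inclusions. There, stationarity of all limit points requires a Sard-type condition on the critical values, or definability. The Sard condition can fail for $C^1$ functions \cite{Whitney}, and without it subgradient sequences can have non-critical limit points \cite{RZ}.

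Less is known about lower bounds. Those of \cite{CLY} concern constant stepsizes and convex or Polyak--\L ojasiewicz objectives. The oracle bound of \cite{PTJ} has order $\eps^{-2}$ and is attained by variance reduction. The recent account \cite{RRsurvey} reports that no lower bound specific to RR is known for smooth non-convex sums.

The Controlled Minibatch Algorithm (CMA) of \cite{CMA} replaces a prescribed schedule with a test on the objective after each epoch. Coppola, Liuzzi and Palagi \cite{Light} proposed to run this test on the \emph{running loss}, the sum of the batch losses met during the epoch, which comes at no cost. Their method, \Light, evaluates $f$ only in a fallback linesearch. Their main theorem states that at least one limit point is stationary if each $f_i$ is non-negative and coercive and has a Lipschitz gradient. The later method F-CMA \cite{FCMA} adds reshuffling and a cheaper linesearch. It still assumes Lipschitz gradients, may evaluate $f$, and claims only $\inf_k\|\nabla f(w^k)\|=0$.

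The aim of this paper is to determine what control by the running loss can achieve. A change of algorithm is needed, since the theorem of \cite{Light} fails for the method as printed there (Proposition~\ref{prop:stall}). We introduce \Sweep, which uses the same inner cycle and no linesearch, and we prove the following.
\begin{enumerate}
\item[i)] If the $f_i$ are $C^1$ and $f$ is coercive, then the iterates are bounded, $f(w^k)$ converges and $\nabla f(w^k)\to0$, for every sequence of orders (Proposition~\ref{prop:main}). No Lipschitz, Sard, sign or coercivity condition is placed on the components.
\item[ii)] For every modulus of continuity $\omega$ of the gradients, the same algorithm needs $O(\eps^{-2}/\omega^{-1}(\eps/5))$ epochs, without knowing $\omega$ or $\eps$ (Proposition~\ref{prop:rate}).
\item[iii)] For $\nu$-H\"older gradients, $\nu\in(0,1]$, this is $O(\eps^{-2-1/\nu})$, and it is optimal. The lower bound holds for all bounded stepsizes and all orders, even when both are chosen with full knowledge of $f$ and epochs may be rejected (Proposition~\ref{prop:lower}).
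\item[iv)] Statement i) is false for every deterministic bounded stepsize rule that sees gradients but not losses, even when $P=1$ (Proposition~\ref{prop:blind}).
\end{enumerate}

Several ingredients are borrowed. The running loss and its comparison with a reference value come from \cite{Light}. Our stopping test is a cumulative-sum test in the sense of Page \cite{Page}. Periodically raising the stepsize is familiar from warm restarts \cite{SGDR}, and the safeguard for boundedness is an expanding truncation \cite{CZ}. Adaptation to an unknown H\"older exponent is the goal of universal methods \cite{Nesterov}. The proof of iv) lets the iterates climb along Whitney's arc of critical points, in the spirit of \cite{RZ}.

Section~\ref{sec:assumptions} contains the assumptions and the estimates for one epoch. Section~\ref{sec:sweep} defines the algorithm and proves i) and ii). Section~\ref{sec:limits} proves iii) and iv), and Section~\ref{sec:conclusions} states what remains open.

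\section{Initial assumptions and background}
\label{sec:assumptions}
Our convergence result uses two assumptions. Both follow from those of \cite{Light}.

\begin{assumption}\label{ass:coercive}
The function $f$ is coercive.
\end{assumption}

\begin{assumption}\label{ass:c1}
Each $f_i$ is continuously differentiable on $\R^n$.
\end{assumption}

Algorithm~\ref{alg:inner} is the inner cycle of \cite{Light}, with an arbitrary order. The permutation may change at every call and may be chosen by an adversary. We call $\tilde w_0,\dots,\tilde w_P$ the \emph{inner points} of the epoch, and $\tilde f$ its running loss.

\begin{algorithm}[htb]
\caption{\texttt{Inner\_Cycle}}
\label{alg:inner}
\begin{algorithmic}[1]
\State \textbf{Input}: $w$, $\zeta$
\State Let $\pi$ be any permutation of $\{1,\dots,P\}$ and set $\tilde w_0=w$
\For{$i=1,\dots,P$}
\State $\tilde w_i=\tilde w_{i-1}-\zeta\nabla f_{\pi(i)}(\tilde w_{i-1})$
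\EndFor
\State \textbf{Output}: $\tilde w=\tilde w_P$ and $\tilde f=\sum_{i=1}^P f_{\pi(i)}(\tilde w_{i-1})$
\end{algorithmic}
\end{algorithm}

We first show why \Light{} has to be modified. The proof in \cite{Light} treats a zero output of the linesearch as a failure of the Armijo condition. The linesearch, however, tests the running loss, not the value of $f$ at the trial point. The stepsize can therefore be reduced at every epoch. The next statement uses the notation of \cite{Light} and refers to its July 2023 version.

\begin{proposition}\label{prop:stall}
Let $P=n=1$, $f(w)=w^2/2$ and $w^0=0.05$. With the parameters $\zeta^0=0.5$, $\theta=0.75$, $\tau=\gamma=0.01$ used in \cite{Light}, \Light{} converges to a non-stationary point.
\end{proposition}
\begin{proof}
Here $\tilde f^{k+1}=f(w^k)$ and $d^k=-w^k$. We show by induction that $\zeta^{k+1}=\theta\zeta^k$, $w^{k+1}=(1-\zeta^k)w^k$ and $\phi^{k+1}=f(w^k)$.

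The watchdog test fails at $k=0$, because $\tilde f^1=\phi^0$. It fails for $k\ge1$ as well, because
\[
\phi^k-\tilde f^{k+1}=f(w^{k-1})-f(w^k)\le\zeta^{k-1}(w^0)^2<\gamma\zeta^k .
\]
The factors $(1-\zeta^j)/\theta$ are at least $2/3$, and at least $1$ for $j\ge3$. Hence $|d^k|/\zeta^k\ge0.1\,(2/3)^3>\tau$, and the linesearch is called. It returns $0$ at its first test, since both $\tilde f^k$ and $\tilde f^{k+1}$ are at least $f(w^k)$. As $\tilde f^{k+1}\le f(w^0)$, the algorithm takes the step $\zeta^k$ and sets $\zeta^{k+1}=\theta\zeta^k$ and $\phi^{k+1}=f(w^k)$. This completes the induction, and $w^k\to w^0\prod_{j\ge0}(1-\theta^j/2)>0$.
\end{proof}

A \emph{modulus} is a continuous, concave, strictly increasing and unbounded function $\omega:\R_+\to\R_+$ with $\omega(0)=0$. Given $G>0$, we say that $(G,\omega)$ is \emph{valid} on a convex set $K$ if
\begin{equation}\label{eq:valid}
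P\|\nabla f_i(u)\|\le G,\qquad P\|\nabla f_i(u)-\nabla f_i(v)\|\le\omega(\|u-v\|)
\end{equation}
for all $u,v\in K$ and all $i$. In that case $\nabla f$ is bounded by $G$ and has modulus $\omega$ on $K$. On a compact convex set, \eqref{eq:valid} is not an additional assumption. Indeed, a continuous map on such a set has a concave modulus of continuity, and adding $t$ to it makes it strictly increasing and unbounded.

\begin{proposition}\label{prop:epoch}
Let $(G,\omega)$ be valid on a convex set containing the inner points of an epoch started at $w$ with stepsize $\zeta$. Then
\begin{equation}\label{eq:epoch}
\|\tilde w_i-w\|\le G\zeta,\qquad |\tilde f-f(w)|\le G^2\zeta,\qquad |f(\tilde w)-f(w)|\le G^2\zeta .
\end{equation}
If moreover $\|\nabla f(w)\|\ge5\,\omega(G\zeta)$, then
\begin{equation}\label{eq:descent}
f(\tilde w)\le f(w)-\tfrac12\zeta\|\nabla f(w)\|^2 .
\end{equation}
\end{proposition}
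\begin{proof}
Each inner step has length at most $G\zeta/P$, and each $f_i$ is $(G/P)$-Lipschitz on the set. This gives \eqref{eq:epoch}. Write $\tilde w=w+\zeta d$, $g=\|\nabla f(w)\|$ and $e=\omega(G\zeta)$. By \eqref{eq:valid} and \eqref{eq:epoch}, $\|d+\nabla f(w)\|\le e$. Therefore
\[
f(\tilde w)-f(w)\le\zeta\nabla f(w)^Td+\zeta\|d\|e\le\zeta(-g^2+2ge+e^2),
\]
which is at most $-\zeta g^2/2$ when $e\le g/5$.
\end{proof}

\section{Convergence properties of \Sweep}
\label{sec:sweep}
The scheme is given in Algorithm~\ref{alg:sweep}. It works in \emph{rounds} $s=1,2,\dots$. Round $s$ fixes a target $a_s$ for the decrease of the loss per epoch, and goes through a list of stepsizes from the largest to the smallest. The epochs run with one stepsize form a \emph{stage}. A stage ends when the running loss falls behind the target by more than $\sqrt\zeta$. Every epoch is accepted, except at a \emph{restart} (Step~\ref{step:restart}), which we will show occurs finitely often.

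\begin{algorithm}[htb]
\caption{\Sweep}
\label{alg:sweep}
\begin{algorithmic}[1]
\State Let $w^0\in\R^n$, $k=0$, $B=1$
\For{$s=1,2,\dots$}
\State Set $a_s=s^{-4}2^{-s}$
\For{$j=0,1,\dots,s$}
\State Set $\zeta=s^{-4}2^{-j}$ and $\phi=+\infty$
\Repeat
\State Compute $(\tilde w^k,\tilde f^k)=\texttt{Inner\_Cycle}(w^k,\zeta)$
\If{$\|\tilde w^k-w^0\|>B$}
\State Set $w^{k+1}=w^0$, $B=4^{s+1}$, $k=k+1$ and go to round $s+1$ \label{step:restart}
\EndIf
\State Set $w^{k+1}=\tilde w^k$, $\phi=\min\{\phi-a_s,\tilde f^k\}$ and $k=k+1$
\Until{$\tilde f^{k-1}>\phi+\sqrt\zeta$}
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

We write $\zeta^k$ and $s(k)$ for the stepsize and the round of epoch $k$. Unrolling the update of $\phi$ shows that the stage continues after an accepted epoch $k$ if and only if
\begin{equation}\label{eq:test}
\tilde f^k\le\tilde f^l-(k-l)a_s+\sqrt\zeta\qquad\text{for all epochs $l\le k$ of the stage.}
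\end{equation}

The first lemma bounds the total increase of the objective. It does not involve $\omega$, and this is what allows us to dispense with the Sard condition.

\begin{lemma}\label{lem:uphill}
Let $l\le k$, and suppose that none of the epochs $l,\dots,k-1$ causes a restart. If $(G,\omega)$ is valid on a convex set containing the inner points of the epochs $l,\dots,k$, then
\begin{equation}\label{eq:uphill}
f(\tilde w^k)\le f(w^l)-\sum_{i=l}^k a_{s(i)}+14(1+G^2)\sum_{s=s(l)}^{s(k)}\frac1{s^2}.
\end{equation}
\end{lemma}
\begin{proof}
Suppose first that all these epochs belong to one stage, with stepsize $\zeta$, in round $s$. We claim that
\[
f(\tilde w^k)\le f(w^l)-(k+1-l)a_s+2a_s+\sqrt\zeta+4G^2\zeta .
\]
For $k=l$ this follows from \eqref{eq:epoch}. For $k>l$, the stage continued after epoch $k-1$. So \eqref{eq:test} and \eqref{eq:epoch} give
\[
f(w^{k-1})\le f(w^l)-(k-1-l)a_s+\sqrt\zeta+2G^2\zeta ,
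\]
and the epochs $k-1$ and $k$ add at most $2G^2\zeta$. This proves the claim.

Since $a_s\le\zeta\le\sqrt\zeta$, the last three terms in the claim total at most $4(1+G^2)\sqrt\zeta$. The values of $\sqrt\zeta$ in round $s$ sum to less than $3.5\,s^{-2}$. Adding the inequalities of the stages involved gives \eqref{eq:uphill}.
\end{proof}

We can now prove that the sequence is bounded, with no condition on the individual components.

\begin{lemma}\label{lem:bounded}
Under Assumptions~\ref{ass:coercive} and~\ref{ass:c1}, every stage ends and there are finitely many restarts. All inner points lie in a closed ball that does not depend on the orders.
\end{lemma}
\begin{proof}
Consider the epochs that start in a given compact set with $\zeta\le1$. By continuity of the gradients and induction on $i$, their inner points lie in a ball that depends only on that set.

All the epochs of a stage start within distance $B$ of $w^0$, so Lemma~\ref{lem:uphill} applies to them with some $G$. Since $f$ is bounded below, the stage is finite.

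Let ${\cal L}=\{w:f(w)\le f(w^0)+1\}$. Let $(G_0,\omega_0)$ be valid on a ball containing the inner points of all epochs started in $\cal L$. Choose $s_0\ge1$ such that $14(1+G_0^2)\sum_{s\ge s_0}s^{-2}\le1$ and $\cal L$ lies within distance $4^{s_0}$ of $w^0$.

Suppose that a restart opens a round $s\ge s_0$. As long as the subsequent epochs start in $\cal L$, inequality \eqref{eq:uphill} shows that they end in $\cal L$, and hence cause no restart. By induction this holds forever. So there are at most $s_0$ restarts. Before such a restart we have $B\le4^{s_0}$, and after it the iterates are in $\cal L$. Thus every epoch starts within distance $4^{s_0}$ of $w^0$, which gives the ball.
\end{proof}

In the rest of this section, $(G,\omega)$ is valid on a convex set containing all the inner points. For $\eps\in(0,1]$ put
\[
\zeta_\eps=\min\Big\{\frac{\omega^{-1}(\eps/5)}{G},\ \frac1{4G^4}\Big\}.
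\]
The algorithm does not know $\zeta_\eps$. The next lemma shows that a late round must nevertheless find a small gradient before it can be completed.

\begin{lemma}\label{lem:round}
Let $a_s\le\eps^2\zeta_\eps/4$ and $2^{-s}\le\eps^2/2$. If round $s$ is completed without a restart, then $\|\nabla f(w^k)\|\le\eps$ for some epoch $k$ of that round.
\end{lemma}
\begin{proof}
The smallest stepsize of the round is $a_s\le\zeta_\eps$. Let $\zeta$ be the largest one that does not exceed $\zeta_\eps$. Either $\zeta>\zeta_\eps/2$ or $\zeta=s^{-4}$, and in both cases $a_s\le\zeta\eps^2/2$.

Suppose that $\|\nabla f(w^k)\|>\eps$ throughout the stage with stepsize $\zeta$. By \eqref{eq:descent}, each of its epochs lowers $f$ by at least $a_s$. For epochs $l\le k$ of the stage, \eqref{eq:epoch} then gives
\[
\tilde f^k\le\tilde f^l-(k-l)a_s+2G^2\zeta .
\]
Since $\zeta\le1/(4G^4)$, we have $2G^2\zeta\le\sqrt\zeta$. So \eqref{eq:test} always holds and the stage does not end, a contradiction.
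\end{proof}

We are ready for the main result.

\begin{proposition}\label{prop:main}
Let Assumptions~\ref{ass:coercive} and~\ref{ass:c1} hold, and let $\{w^k\}$ be generated by \Sweep{} with any sequence of orders. Then $\{w^k\}$ is bounded, $\{f(w^k)\}$ converges and
\[
\lim_{k\to\infty}\nabla f(w^k)=0 .
\]
In particular, every limit point of $\{w^k\}$ is stationary.
\end{proposition}
\begin{proof}
By Lemma~\ref{lem:bounded}, the sequence is bounded, a valid pair $(G,\omega)$ exists, $s(k)\to\infty$ and $\zeta^k\to0$. For $l$ beyond the last restart, Lemma~\ref{lem:uphill} gives
\[
\limsup_{k\to\infty}f(w^k)\le f(w^l)+14(1+G^2)\sum_{s\ge s(l)}s^{-2}.
\]
Taking the lower limit in $l$ shows that $f(w^k)$ converges. Lemma~\ref{lem:round} gives $\liminf_k\|\nabla f(w^k)\|=0$.

Suppose that $\limsup_k\|\nabla f(w^k)\|>2\eps$ for some $\eps\in(0,1]$. Then there are pairs $l<k$, with $l$ arbitrarily large, such that
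\[
\|\nabla f(w^l)\|>2\eps,\qquad\|\nabla f(w^i)\|>\eps\ \ (l\le i<k),\qquad\|\nabla f(w^k)\|\le\eps .
\]
For large $l$ there are no more restarts, and $\zeta^i\le\zeta_\eps$ for all $i\ge l$. By \eqref{eq:valid} and \eqref{eq:epoch},
\[
\omega^{-1}(\eps)\le\|w^k-w^l\|\le G\sum_{i=l}^{k-1}\zeta^i .
\]
Hence \eqref{eq:descent} yields $f(w^l)-f(w^k)\ge\eps^2\omega^{-1}(\eps)/(2G)$. This contradicts the convergence of $f(w^k)$.
\end{proof}

We turn to the rate. The hypothesis below holds under Assumptions~\ref{ass:coercive} and~\ref{ass:c1}, by Lemma~\ref{lem:bounded}. It also holds without coercivity when $f$ is bounded below and \eqref{eq:valid} is satisfied on $\R^n$.

\begin{proposition}\label{prop:rate}
Let $f(w^0)-\inf f\le\Delta$, and let $(G,\omega)$ be valid on a convex set containing all the inner points of \Sweep. There are an absolute constant $C$ and a number $\eps_0>0$, depending only on $\Delta$, $G$ and $\omega$, such that for every $\eps\le\eps_0$ we have $\|\nabla f(w^k)\|\le\eps$ for some
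\begin{equation}\label{eq:rate}
k\le C\,\frac{(\Delta+1+G^2)\,G}{\eps^2\,\omega^{-1}(\eps/5)} .
\end{equation}
\end{proposition}
\begin{proof}
Put $D=\Delta+24(1+G^2)$. Apply \eqref{eq:uphill} from the latest restart, or from $l=0$ if there is none, so that $w^l=w^0$. It shows that round $s$ contains at most $D/a_s$ epochs.

Let $\bar s$ be the first round with $a_{\bar s}\le\eps^2\zeta_\eps/4$. Since $\omega^{-1}$ is convex, $\omega^{-1}(t)\le t\,\omega^{-1}(1)$ for $t\le1$. Therefore $\bar s^{\,4}2^{\bar s}\ge c\,\eps^{-3}$, where $c>0$ depends only on $G$ and $\omega$. We may thus choose $\eps_0\le1$ so that, for $\eps\le\eps_0$,
\[
\zeta_\eps=\omega^{-1}(\eps/5)/G,\qquad\bar s\ge2,\qquad2^{\bar s}\ge\max\{2\eps^{-2},DG\}.
\]
The rounds $\bar s$ and $\bar s+1$ then satisfy the two inequalities of Lemma~\ref{lem:round}.

One of these rounds has no restart. Indeed, if round $\bar s$ ends with a restart, then round $s=\bar s+1$ begins at $w^0$ with $B=4^s$. By \eqref{eq:epoch}, it travels a distance of at most $(D/a_s)Gs^{-4}=DG2^s\le4^s$.

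So an iterate with $\|\nabla f(w^k)\|\le\eps$ occurs by the end of round $\bar s+1$. As $2\le a_s/a_{s+1}\le32$, the number of epochs up to then is at most
\[
\sum_{s\le\bar s+1}\frac D{a_s}\le\frac{2\cdot32^2\,D}{a_{\bar s-1}}\le\frac{8\cdot32^2\,D}{\eps^2\zeta_\eps}.\qedhere
\]
\end{proof}

For $\omega(t)=Ht^\nu$, the bound \eqref{eq:rate} has order $(\Delta+1+G^2)\,GH^{1/\nu}\eps^{-2-1/\nu}$. A constant stepsize tuned to $\nu$, $H$, $G$ and $\eps$ gives the same exponent directly from \eqref{eq:descent}. The point of Proposition~\ref{prop:rate} is that a single run attains it for all moduli and all small accuracies.

\section{Optimality of \Sweep}
\label{sec:limits}
This section shows that no choice of bounded stepsizes gives a better rate, and that Proposition~\ref{prop:main} requires the loss values.

\subsection{A lower bound for all stepsizes and all orders}
Fix $\bar\zeta>0$. A \emph{plain method} performs a sequence of epochs. Each epoch starts at $w^0$ or at a point produced earlier, and uses any stepsize in $(0,\bar\zeta]$ and any order. It produces a point on the segment between its first and last inner points. These choices may depend on anything, including full knowledge of the $f_i$. IG and RR with any bounded schedule or adaptive scalar stepsize per epoch are plain methods, with or without rejected epochs. So is \Sweep.

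\begin{proposition}\label{prop:lower}
Let $\nu\in(0,1]$, $P\ge2$ and $H,G,\Delta,\bar\zeta>0$. For every sufficiently small $\eps$, there is an instance of \eqref{eq:problem} on $\R^2$ with the following properties.
\begin{enumerate}
\item[a)] The function $f$ is coercive, $f(w^0)-\inf f\le\Delta$, and \eqref{eq:valid} holds on $\R^2$ with $\omega(t)=Ht^\nu$.
\item[b)] For every plain method, $\|\nabla f\|>\eps$ at all inner points and all produced points of the first $c\,\Delta GH^{1/\nu}\eps^{-2-1/\nu}$ epochs.
\end{enumerate}
The constant $c>0$ depends only on $\nu$ and $P$. If only the order $1,\dots,P$ is allowed, $c$ can be taken to depend only on $\nu$.
\end{proposition}

For the order used in \cite{Light}, this matches \eqref{eq:rate} up to a factor depending only on $\nu$, as soon as $\Delta\ge1+G^2$.

In the instance, $f$ decreases along a narrow valley. An epoch with stepsize $\zeta$ leaves the valley by a distance of order $\zeta$, and there the slope is reversed. It cannot be reversed everywhere, because $f$ has to decrease along the valley. We therefore confine the exceptions, at all scales together, to at most half of the valley.

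\begin{proof}
Replacing $f_i(w)$ by $G\lambda f_i(w/\lambda)$, with $\lambda=(G/H)^{1/\nu}$, reduces the statement to $G=H=1$. Put $\beta=1/(10P)$ for arbitrary orders, and $\beta=1/33$ for the order $1,\dots,P$.

\smallskip\noindent\emph{Step 1: the scales.}
Let $A$ be a large absolute constant. Put $m_0=2\eps$ and, for $l\ge1$,
\[
\theta_l=\frac{2^{-l}}{20},\qquad b_l=\frac{2m_{l-1}}\beta,\qquad m_l=\frac{2b_l}{\theta_l},\qquad\delta_l=\Big(\frac{Am_l^2}\eps\Big)^{1/\nu},\qquad r_l=\frac{\delta_l}{\theta_l}.
\]
Then $m_l/m_{l-1}=80\cdot2^l/\beta$, so that
\begin{equation}\label{eq:scales}
\sum_{l=0}^{j}m_l\le2m_j=\beta b_{j+1},\qquad r_{l+1}\ge\frac{4r_l}\beta .
\end{equation}
Let $J$ be the largest index with $r_J<\bar\zeta$; it exists for small $\eps$. From $\delta_J<\bar\zeta$ we get $m_J=O(\sqrt\eps)$. Since $m_J\ge2^{J^2/2}\eps$, we also get $J=O(\sqrt{\log(1/\eps)})$.

Define $R_j=8r_{j+1}m_{j+1}/\beta^2$. For $1\le j\le J$ we have $R_j/\delta_j\le C_1^Jm_J$, where $C_1$ depends only on $\nu$ and $\beta$. This bound tends to $0$ with $\eps$. Hence, for small $\eps$,
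\begin{equation}\label{eq:R}
R_j\le\delta_j\quad(1\le j\le J),\qquad R_0=C_2\,\eps^{1+1/\nu},
\end{equation}
where $C_2$ depends only on $\nu$ and $\beta$.

\smallskip\noindent\emph{Step 2: the instance.}
Fix a smooth function $\kappa:\R\to[0,2]$, supported in $[0,1]$, with integral $1$. Let $S_l$ be the $r_l$-periodic function with minimum $0$ and
\[
S_l'(x)=b_l-\frac{b_l}{\theta_l}\,\kappa\Big(\frac x{\delta_l}\Big),\qquad0\le x\le r_l .
\]
The right-hand side has mean zero, so $S_l$ is well defined. We have $0\le S_l\le b_lr_l$ and $|S_l'|\le m_l$. Moreover, $S_l'=b_l$ outside the set $I_l=[0,\delta_l]+r_l\mathbb Z$.

Fix a smooth non-decreasing $\chi$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. Put $X=\Delta/(4\eps)$, and define $h$ and $v$ by $h(0)=v(0)=0$ and
\[
h'(x)=-2\eps+4\eps\,\chi(x+1-X-\bar\zeta),\qquad v'(y)=2\eps\,\mathrm{sign}(y)\,\chi(2|y|/r_1).
\]
Let $c_i=1/4$ for $i\le\lceil P/2\rceil$. Let the other $c_i$ be equal to each other, with $\sum_ic_i=0$; they lie in $[-1/2,-1/4]$. With $w=(x,y)$ and $w^0=0$, set
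\[
f(x,y)=h(x)+v(y)+\sum_{l=1}^J\chi(|y|/r_l)\,S_l(x),\qquad f_i(x,y)=\frac{f(x,y)+c_iy}P .
\]

The $l$-th term of the sum has gradient $O(m_l)$ and Hessian $O(m_l/\delta_l)$, with absolute constants. The $\nu$-H\"older constant of its gradient is therefore $O(m_l/\delta_l^\nu)=O(\eps/(Am_l))$, and these constants sum to $O(1/A)$. The functions $v$ and $h$ contribute $O(1/A)$ and $O(\eps)$. For large $A$ and small $\eps$, the H\"older constant of $\nabla f$ is thus at most $1$. Also $\|\nabla f\|=O(m_J)$, so $\|\nabla f\|\le1/20$ for small $\eps$. The function $f$ is coercive, $f(0)=0$, and $\inf f\ge-2\eps(X+\bar\zeta+1)\ge-\Delta$. This proves a).

If $x\le X+\bar\zeta$ and $|y|\le r_1$, then $\partial_xf=-2\eps$. If $|y|\ge r_1$, then $|\partial_yf|\ge2\eps$, because $S_l\ge0$. Hence
\begin{equation}\label{eq:large}
\|\nabla f(x,y)\|\ge2\eps\qquad\text{whenever }x\le X+\bar\zeta .
\end{equation}

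Let $Z$ be obtained from $[0,X]$ by removing the closed $2\delta_l$-neighbourhood of $I_l$ for every $l\le J$. For small $\eps$ we have $X\ge\bar\zeta>r_l$, so scale $l$ removes a set of measure at most $5\theta_l(X+r_l)\le10\theta_lX$. Thus $|Z|\ge X/2$. We measure progress by the non-decreasing, $1$-Lipschitz function
\[
\mu(x)=|Z\cap(-\infty,x]| .
\]

\smallskip\noindent\emph{Step 3: every epoch leaves the valley.}
Consider an epoch with stepsize $\zeta$ and inner points $(x_i,y_i)$, started anywhere. Each inner step changes $y$ by an amount between $\zeta/(5P)$ and $\zeta/P$, with sign opposite to the corresponding $c_i$.

We claim that at least $\beta P$ of the numbers $y_0,\dots,y_{P-1}$ satisfy $|y_i|\ge\beta\zeta$. For arbitrary orders, one of $y_0$ and $y_1$ does. For the order $1,\dots,P$, the numbers $y_0,\dots,y_{\lfloor P/2\rfloor}$ are monotone, and at most $10\beta P+1$ of them lie in $(-\beta\zeta,\beta\zeta)$. This leaves at least $P/3-10\beta P=\beta P$ of them.

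Put $M=\max_{i<P}|y_i|$. The claim gives $\zeta\le M/\beta$. It also shows that
\begin{equation}\label{eq:many}
|y_i|\ge\beta M/2\qquad\text{for at least $\beta P$ indices }i<P .
\end{equation}
Indeed, this is immediate if $M<2\zeta$. Otherwise every $|y_i|$ is at least $M-\zeta\ge M/2$.

\smallskip\noindent\emph{Step 4: every epoch satisfies $\mu(x_P)\le\mu(x_0)+R_0$.}Let $j$ be the largest index in $\{1,\dots,J\}$ with $r_j\le\beta M/4$, and let $j=0$ if there is none. If $j<J$, then $M<4r_{j+1}/\beta\le r_{j+2}$, so the terms of $f$ with $l\ge j+2$ have zero gradient at all points $(x_i,y_i)$ with $i<P$. In all cases $\zeta\le4r_{j+1}/\beta^2$; for $j=J$ this follows from $\bar\zeta\le r_{J+1}$. By \eqref{eq:scales}, $|\partial_xf|\le2m_{j+1}$ at these points. Therefore
\[
|x_i-x_0|\le R_j\qquad(0\le i\le P).
\]
For $j=0$ this proves the assertion. For $j\ge1$ we have $R_j\le\delta_j$ by \eqref{eq:R}, and we distinguish two cases.

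Suppose that $x_0$ is within distance $\delta_j$ of $I_l$ for some $l\in\{j,j+1\}$ with $l\le J$. Then the segment between $x_0$ and $x_P$ lies in the $2\delta_l$-neighbourhood of $I_l$. It misses $Z$, so $\mu(x_P)=\mu(x_0)$.

Otherwise, all the $x_i$ avoid these sets. Then $S_j'(x_i)=b_j$, and the term with $l=j+1$, if present, contributes non-negatively to $\partial_xf$. By \eqref{eq:many}, $\chi(|y_i|/r_j)=1$ for at least $\beta P$ indices. Using \eqref{eq:scales}, we obtain
\[
x_0-x_P=\frac\zeta P\sum_{i<P}\partial_xf(x_i,y_i)\ge\zeta\Big(\beta b_j-\sum_{l=0}^{j-1}m_l\Big)\ge0 .
\]
So $\mu(x_P)\le\mu(x_0)$.

\smallskip\noindent\emph{Step 5: conclusion.}
Since $\mu(0)=0$ and $\mu$ is monotone, every point produced in the first $N$ epochs has $\mu(x)\le NR_0$. If $NR_0<X/2$, all these points have $x<X$, and all inner points have $x<X+\bar\zeta$. By \eqref{eq:large}, none of them has $\|\nabla f\|\le\eps$. Finally, $X/(2R_0)=\Delta\eps^{-2-1/\nu}/(8C_2)$, which proves b).
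\end{proof}

\subsection{The loss values are necessary}
We now take $P=1$, so that each epoch uses the exact gradient. A \emph{loss-blind rule} is a deterministic rule that chooses $\zeta^k\in(0,\bar\zeta]$ as a function of $\nabla f(w^0),\dots,\nabla f(w^k)$, and sets $w^{k+1}=w^k-\zeta^k\nabla f(w^k)$. This includes every bounded positive schedule and the scalar version of AdaGrad.

We use the following result of Whitney \cite{Whitney}: \emph{there are a function $W\in C^1(\R^2)$ and an arc $\Gamma\subset\R^2$ such that $\nabla W=0$ on $\Gamma$ and $W$ is not constant on $\Gamma$.}

\begin{proposition}\label{prop:blind}
For every loss-blind rule on $\R^4$ with $w^0=0$, there is a coercive $f\in C^1(\R^4)$, with uniformly continuous gradient, for which the iterates stay in the unit ball and have a non-stationary limit point.
\end{proposition}

Since the iterates stay in the unit ball, adding the restart of Algorithm~\ref{alg:sweep} to the rule would not change them.

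\begin{proof}
We first build a function $F$ and a sequence of answers $g^k$ to the gradient queries of the rule. We then find an $f$ that gives these answers.

\smallskip\noindent\emph{Step 1: a loop.}
After a translation and a dilation, we may assume that $\Gamma\subset\{\|p\|\le1/4\}$, and that $\Gamma$ contains $0$ and a point $p_1$ with $W(p_1)\ne W(0)$. Composing $W$ with a smooth function gives $V\in C^1(\R^2)$ such that $\nabla V=0$ on $\Gamma$, $V=0$ near $0$, and $V=1$ on an open disc $D\subset\{\|p\|<1/3\}$ centred at $p_1$.

Let $\sigma$ be smooth, with $\sigma=0$ on $(-\infty,0]$, $\sigma=1$ on $[1/4,\infty)$ and $\sigma'>0$ in between. Choose $c>0$ with $c\,\bar\zeta\sup|\sigma''|\le1/8$, and put
\[
F(p,z)=c\,V(p)\,(1-\sigma(z)),\qquad(p,z)\in\R^2\times\R .
\]
The gradient of $F$ vanishes on the connected set
\[
\Sigma=(\Gamma\times\{0\})\cup(\{0\}\times[0,1/4])\cup((\Gamma\cup D)\times\{1/4\}).
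\]
For $j\ge1$, let $U_j$ be the connected component containing $\Sigma$ of the open set
\[
\{q\in\R^3:\|q\|<1/2,\ \|\nabla F(q)\|<1/j\}.
\]

\smallskip\noindent\emph{Step 2: the answers.}
Write $w^k=(q^k,t^k)\in\R^3\times\R$. The last coordinate of $g^k$ is always $-2^{-k-3}/\bar\zeta$. Thus $t^k$ increases strictly and stays in $[0,1/4]$. The first three coordinates are chosen in phases $j=1,2,\dots$. Phase $j$ starts with $q^k\in U_j$, which holds initially because $q^0=0\in\Sigma$. It has two parts.

\emph{Steering.} The set $T_j=U_j\cap(D\times(0,1/16))$ is open and non-empty. Choose a polygonal path in $U_j$ from the current point to a point of $T_j$. Choose $\delta>0$ so that the closed $\delta$-neighbourhoods of the path and of its end lie in $U_j$ and in $T_j$, respectively.

Treat the vertices in order. If the current point is farther than $\delta$ from the next vertex, fix a non-zero vector of norm at most $\min\{1/j,\delta/\bar\zeta\}$ whose negative points to that vertex. Give this same answer until the iterate is within $\delta$ of the vertex. The steps have length at most $\delta$, so they do not overshoot, and the iterates stay in $U_j$. Each answer differs from $\nabla F(q^k)$ by at most $2/j$. When the steering ends, $q^k\in T_j$.

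\emph{Falling.} Now answer $\nabla F(q^k)=(0,-c\,\sigma'(z^k))$ until $z^k>3/16$ and $q^k\in U_{j+1}$. During this part $p$ is constant and
\[
0<z^{k+1}-z^k\le\tfrac18\big(\tfrac14-z^k\big)\le\tfrac1{32}.
\]
If this part ends, then one of its iterates had $z^k\in[1/16,3/16]$. The answer there had norm at least $c\min_{[1/16,3/16]}\sigma'>0$.

\smallskip\noindent\emph{Step 3: the possible outcomes.}
Regard $F$ as a function on $\R^4$ independent of $t$, and put $e^k=g^k-\nabla F(w^k)$. There are three cases.
\begin{enumerate}
\item[i)] All phases end. Then $e^k\to0$, and every phase contains an answer whose norm exceeds a fixed positive constant.
\item[ii)] A steering part never ends. Then $q^k$ converges monotonically along a segment, and $g^k$ tends to a non-zero vector.
\item[iii)] A falling part never ends. Then $z^k$ increases to a limit. This limit is smaller than $1/4$, because $U_{j+1}$ is open and contains $D\times\{1/4\}$. So $g^k$ tends to a non-zero vector.
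\end{enumerate}
In every case $\|w^k\|<1$ for all $k$, $\limsup_k\|g^k\|>0$, and $e^k$ converges to some vector $e$.

\smallskip\noindent\emph{Step 4: the function.}
Since $t^k$ is strictly increasing, there are pairwise disjoint balls centred at the points $w^k$, with radii $2\rho_k\in(0,1]$. Let $\eta$ be smooth, equal to $1$ on the unit ball and supported in the open ball of radius $2$. Put
\[
\psi_k(w)=(e^k-e)^T(w-w^k)\;\eta\big((w-w^k)/\rho_k\big).
\]
These functions have disjoint supports, and their $C^1$ norms are $O(\|e^k-e\|)$, which tends to $0$. Hence $\sum_k\psi_k$ converges in the $C^1$ norm. The function
\[
f(w)=\eta(w)\Big(F(w)+e^Tw+\sum_k\psi_k(w)\Big)+\max\{\|w\|-2,0\}^2
\]
is coercive and has a uniformly continuous gradient. It satisfies $\nabla f(w^k)=g^k$ for all $k$. The rule applied to $f$ therefore generates $\{w^k\}$. This sequence is bounded and $\limsup_k\|\nabla f(w^k)\|>0$, so it has a non-stationary limit point.
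\end{proof}

\section{Conclusions and further research}
\label{sec:conclusions}
The running loss of \cite{Light} is enough to make every limit point of a minibatch method stationary for all coercive $C^1$ finite sums, with no evaluation of the objective. Bounded deterministic stepsize rules that see only gradients cannot do this. The same control attains the best possible exponent among plain methods in every H\"older class.

These results have limits. We do not prove convergence of the whole sequence, which is known for RR under Lipschitz gradients and a Kurdyka--\L ojasiewicz condition \cite{LMQ}. Proposition~\ref{prop:lower} does not cover momentum, variance reduction, or extrapolation beyond the end of an epoch. With extrapolation, a tiny inner stepsize imitates the full-batch gradient method, whose exponent is better. For random orders, our bounds determine the dependence on $\eps$ but not on $P$. Finally, the constants in Algorithm~\ref{alg:sweep} were chosen to simplify the proofs, and we have not tested the method numerically.

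\end{document}
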